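\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Etest}{\mathcal{E}_{\mathrm{test}}}

\begin{document}

\title{Noise Injection Erases Learned Features\\ in Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When only the last layer of a network is trained, Gaussian noise added to the inputs acts as a weighted ridge penalty. This paper studies what the noise does when the features are learned as well. For any network with a fully connected first layer, any data and any nonnegative loss, we prove an exact identity for the first layer at the stationary points of the noise-averaged objective. The identity bounds the weight given to a direction by the ratio of the training error to the weight decay $\lambda$, and a similar bound holds along gradient flow. A network that fits its noisy data well must therefore forget its features. We then show that this happens. Consider ReLU networks of any depth, Gaussian inputs, a sample size proportional to the dimension, and an arbitrary target. At all but a vanishing fraction of the scales of $\lambda$, the global minimizers are asymptotically no better than a constant predictor in mean squared error. In particular, every limiting learning curve ends at or above the trivial error as $\lambda\to0$. This holds for every positive noise level, with a number of noisy copies that does not depend on the dimension. Without the noise, the same networks learn any teacher network of bounded norm. The proofs do not rely on a Gaussian equivalence conjecture.
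\end{abstract}

\section{Introduction}

Training on noisy copies of the inputs is one of the oldest ways to regularize a neural network \cite{HK,Bishop}. The usual explanation is that the noise stands in for a quadratic penalty. Dhifallah and Lu \cite{DL} made this precise in high dimensions for two-layer networks whose first layer is random and frozen. Under a Gaussian equivalence conjecture, they showed that many noisy copies amount to an explicit weighted ridge penalty on the second layer.

Neural networks owe much of their sample efficiency to the training of the first layer, so it is natural to ask what the noise does to that layer. We find an effect quite unlike a ridge penalty. Once the training error is small compared with the weight decay, the first layer must discard the directions on which the labels depend.

We work with training data $\{(y_i,a_i)\}_{i=1}^n$, where $a_i\in\R^p$ and $y_i\in\R$. The labels may depend on the inputs in any way. The teacher--student model $y_i=\varphi(a_i^\top\xi)$ of \cite{DL} is a special case. The predictors have the form
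\begin{equation}\label{model}
f_\theta(x)=g_\vartheta(Wx),\qquad \theta=(W,\vartheta),\quad W\in\R^{k\times p},
\end{equation}
where $g_\vartheta$ stands for everything after the first matrix multiplication. The main example is the ReLU network of depth $D\ge2$,
\begin{equation}\label{relu}
f_\theta(x)=W_D\,\sigma\big(\cdots\sigma(W_1x+b_1)\cdots\big)+b_D,\qquad \sigma(t)=\max\{t,0\},\quad W=W_1 .
\end{equation}
All parameters are trained. We write $\norm{\cdot}$ for the Euclidean norm of a vector, including the vector $\theta$ of all weights and biases, and for the operator norm of a matrix.

\subsection{Learning Formulation}
Each input is replaced by $\ell$ copies $a_i+\Delta z_{ij}$, where the $z_{ij}$ are independent standard Gaussian vectors, independent of the data. For a loss $\rho\ge0$ and a weight decay $\lambda>0$, we study
\begin{equation}\label{form}
\min_\theta\ L_\ell(\theta)+\frac{\lambda}{2}\norm{\theta}^2,\qquad
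L_\ell(\theta)=\frac1{n\ell}\sum_{i=1}^n\sum_{j=1}^\ell\rho\big(y_i,f_\theta(a_i+\Delta z_{ij})\big).
\end{equation}
We also allow $\ell=\infty$, which models drawing fresh noise at every pass over the data:
\[
L_\infty(\theta)=\frac1n\sum_{i=1}^n e_i(\theta),\qquad e_i(\theta)=\E_z\,\rho\big(y_i,f_\theta(a_i+\Delta z)\big).
\]
Following \cite{DL}, problem \eqref{form} is called the \emph{noisy formulation} if $\Delta>0$ and the \emph{standard formulation} if $\Delta=0$.

\subsection{Performance Measure}
The \emph{training error} is $L_\ell(\theta)$. A new input is given the prediction $\widehat\varphi(f_\theta(a))$, where $\widehat\varphi$ is a $1$-Lipschitz function such as the identity or $\tanh$. The \emph{generalization error} and the \emph{gain} are
\[
\Etest(\theta)=\E_{(y,a)}\big(y-\widehat\varphi(f_\theta(a))\big)^2,\qquad
G(\theta)=\max\{\Var(y)-\Etest(\theta),\,0\}.
\]
The best constant predictor has error $\Var(y)$. Hence $G(\theta)=0$ means that the network does not improve on a constant.

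\subsection{Contributions}
\begin{itemize}
\item[(C.1)] We identify how the noise regularizes a trained first layer (Theorem~\ref{t1}). For $\ell=\infty$, any data and any model \eqref{model}, every stationary point satisfies
\[
\lambda\,W^\top W\ \preceq\ \frac1n\sum_{i=1}^n e_i(\theta)\Big(I+\frac{a_ia_i^\top}{4\Delta^2}\Big).
\]
We compute the difference of the two sides exactly, and we prove a version for gradient flow.

\item[(C.2)] We deduce that a small training error rules out generalization (Theorem~\ref{t2}). For Gaussian inputs and an arbitrary target, the gain of a stationary network of bounded norm is at most of order $\sqrt{L_\infty/\lambda}$, up to a logarithmic factor and a small remainder. The bound is non-asymptotic.

\item[(C.3)] We prove that fully trained ReLU networks do lose their features (Theorem~\ref{t3}). Let $n/p\to\alpha$, with $\alpha$ as large as we like, and fix any $\Delta>0$. Consider $J$ versions of \eqref{form}, each with half the weight decay and twice the number of copies of the previous one. Their expected squared gains add up to only $O(\log J)$. In contrast, for a teacher network of bounded norm, the standard formulation has generalization error $O(\lambda+\alpha^{-1/3})$ for every $\lambda\le 1$ (Theorem~\ref{t4}).
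\end{itemize}

\subsection{Related Work}
Bishop \cite{Bishop} derived a Tikhonov penalty from an expansion in small $\Delta$, and \cite{Camuto} derives penalties for noise in hidden layers. High-dimensional analyses of the resulting estimator mostly concern linear models or fixed features \cite{DL,Lin,HOA,MHA,MDH}. The work \cite{SBG} studies how augmentation changes feature learning in a multi-view data model.

The closest phenomena appear in denoising. For random features and kernels, fitting many noisy copies of each sample is known to cause harmful overfitting \cite{GVM,UBBM,LCPSM}, and \cite{Zeno} describes minimum-norm shallow denoisers for special data geometries. It is also classical that, with squared loss, no penalty and unlimited capacity, the minimizer of $L_\infty$ is a kernel regression estimate \cite{HK}, which performs poorly in high dimensions. That fact concerns the limit $\lambda\to0$ at fixed $p$. In Theorem~\ref{t3}, both $\lambda$ and $\ell$ stay fixed as $p\to\infty$, the networks have bounded norm, and the same training problem succeeds when the noise is removed.

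Several tools come from earlier work. Stationarity under weight decay expresses $W^\top W$ through the input gradients of the loss; this is the features-at-convergence identity of \cite{FACT}. Theorem~\ref{t1}(a) can be viewed as that identity combined with Gaussian integration by parts and with the completion of the square behind Hamilton's matrix Harnack inequality \cite{Hamilton}. Robust memorization by powers of $a_i^\top x$ appears in \cite{BLN}. Lemma~\ref{l4} is in the spirit of Kashin representations \cite{LV}. The monotonicity of sample-average optimal values is from \cite{MMW}. We also use Gordon's inequality \cite{Gordon}, El Karoui's theorem on kernel matrices \cite{EK}, and the complexity bound of \cite{GRS}. Each of these three is stated where it is needed.

\subsection{Organization}
Section~\ref{s2} explains the mechanism, and Section~\ref{s3} lists the assumptions. The main theorems are stated in Section~\ref{s4}, and Section~\ref{s5} compares them with noiseless training. The proofs are in Section~\ref{s6}, followed by the conclusion in Section~\ref{s7}. Two lemmas are proved in the appendix, Section~\ref{s8}.

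\section{A Contraction Principle with an Intuitive Explanation}\label{s2}

The copies of $a_i$ form a cloud with law $\mathcal N(a_i,\Delta^2I)$. In high dimensions, different clouds are at distance of order $\sqrt p$, so a network can give each cloud its own label. Along a fixed direction $u$, however, the clouds overlap. A network that is correct on nearly all of a cloud must be correct for all moderate values of $u^\top x$, including values that are typical of other labels. It therefore loses little if we reduce its sensitivity to $u^\top x$. The next lemma makes this precise.

\begin{lemma}[Contraction Principle]\label{l1}
Let $\Delta>0$, $\norm u\le1$ and $\abs{a^\top u}\le T$. Put
\begin{equation}\label{HQ}
H=1+\frac{T^2}{4\Delta^2},\qquad Q=I-\frac{uu^\top}{5H}.
\end{equation}
\begin{itemize}
\item[\bf(a)] The law of $Q(a+\Delta z)$ has density at most $3/2$ with respect to the law of $a+\Delta z$.
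\item[\bf(b)] Every matrix $W$ satisfies $\norm{WQ}_F^2\le\norm W_F^2-\norm{Wu}^2/(5H)$.
\end{itemize}
\end{lemma}

Suppose that $\abs{a_i^\top u}\le T$ for all $i$, and replace $W$ by $WQ$. The training error $L_\infty$ is \emph{multiplied} by at most $3/2$, however small it was. The penalty falls by at least $\lambda\norm{Wu}^2/(10H)$. A global minimizer must therefore satisfy $\norm{Wu}^2\le5HL_\infty/\lambda$. Without noise there is no such bound, because the same move can turn a zero training error into a positive one.

\section{Technical Assumptions}\label{s3}

The first assumption is in force throughout the paper.

\begin{assumption}[Nonnegative Loss]\label{a1}
For all $y$ and $\vartheta$, the function $h\mapsto\rho(y,g_\vartheta(h))$ is measurable, nonnegative and of at most polynomial growth.
\end{assumption}

Statements about generalization need a model for the data.

\begin{assumption}[Gaussian Inputs]\label{a2}
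The training pairs are independent copies of $(y,a)$, where $a\sim\mathcal N(0,I_p)$ and $\E y^4\le K$ for a constant $K$. The conditional law of $y$ given $a$ is otherwise arbitrary and may depend on $p$.
\end{assumption}

The last two assumptions are used only for the results on global minimizers.

\begin{assumption}[Asymptotic Limit]\label{a3}
As $p\to\infty$, we have $n/p\to\alpha\in(0,\infty)$, and the width $k$ of the first layer tends to infinity at any rate. The parameters $D$, $\Delta$, $\lambda$ and $\ell$ do not depend on $p$.
\end{assumption}

\begin{assumption}[Network and Loss]\label{a4}
The network is \eqref{relu}, and every hidden layer has width at least two. The loss is continuous, and $\rho(y,t)\le\abs{y-t}+\abs{y-t}^2$ for all possible labels $y$ and all $t\in\R$.
\end{assumption}

Assumption~\ref{a4} covers the squared loss of \cite{DL}, the absolute loss, and the hinge loss for labels $\pm1$. It implies that \eqref{form} has global minimizers. Minimizers are always selected measurably, and are otherwise arbitrary.

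\section{Analysis of the Noisy Formulation}\label{s4}

In this section $\Delta>0$.

\subsection{Noise Regularization of the First Layer}

Define
\[
S(\theta)=\frac1n\sum_{i=1}^n e_i(\theta)\Big(I+\frac{a_ia_i^\top}{4\Delta^2}\Big).
\]
Consider the objective in \eqref{form} with $\ell=\infty$ as a function of $W$, with $\vartheta$ held fixed. We call $\theta$ \emph{stationary} if this function has a local minimum at $W$, or is differentiable at $W$ with zero gradient.

We call $\theta_t=(W_t,\vartheta_t)$ a \emph{gradient flow} if $W_t$ is absolutely continuous, $L_\infty(\theta_t)$ is locally integrable, and for almost every $t$ the function $L_\infty$ is differentiable in $W$ at $\theta_t$ with
\[
\dot W_t=-\nabla_WL_\infty(\theta_t)-\lambda W_t.
\]
The other parameters $\vartheta_t$ may be trained by any rule, and here $\lambda=0$ is allowed.

\begin{theorem}[Regularization Effects]\label{t1}
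Fix arbitrary data, and suppose that Assumption~\ref{a1} holds.
\begin{itemize}
\item[\bf(a)] Every stationary point satisfies
\begin{equation}\label{ident}
\lambda W^\top W=S(\theta)-\frac1n\sum_{i=1}^n\E_z\Big[\rho\big(y_i,f_\theta(a_i+\Delta z)\big)\Big(z+\frac{a_i}{2\Delta}\Big)\Big(z+\frac{a_i}{2\Delta}\Big)^{\!\top}\Big].
\end{equation}
In particular, $\lambda W^\top W\preceq S(\theta)$.
\item[\bf(b)] Every gradient flow satisfies, for all $t\ge0$,
\[
W_t^\top W_t\preceq e^{-2\lambda t}\,W_0^\top W_0+2\int_0^te^{-2\lambda(t-s)}S(\theta_s)\,ds .
\]
\end{itemize}
\end{theorem}

No derivative of the network appears in these bounds, and neither does its depth or width. A feature can grow only at a rate proportional to the current training error. The next theorem turns this into a bound on generalization. For $\eta\in(0,1]$, set
\begin{equation}\label{T}
T_\eta^2=8\log\frac{10^3(1+n/p)}{\eta^2},\qquad H_\eta=1+\frac{T_\eta^2}{4\Delta^2}.
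\end{equation}

\begin{theorem}[Small Training Error Prevents Generalization]\label{t2}
Suppose that Assumptions~\ref{a1} and~\ref{a2} hold, and that each $g_\vartheta$ is Lipschitz with constant $\Lambda(\vartheta)$. Fix $\eta\in(0,1]$. With probability at least $1-2p\,e^{-\eta^2p/1000}$ over the inputs, the following statements hold for all $\lambda$. Every stationary point satisfies
\[
G(\theta)\le2\Lambda(\vartheta)\sqrt{\Var(y)}\,\bigg(\sqrt{\frac{H_\eta L_\infty(\theta)}{\lambda}}+\eta\norm W\bigg).
\]
Every gradient flow satisfies, with $\kappa_t=2\int_0^te^{-2\lambda(t-s)}L_\infty(\theta_s)\,ds$,
\[
G(\theta_t)\le2\Lambda(\vartheta_t)\sqrt{\Var(y)}\,\Big(\sqrt{H_\eta\kappa_t}+e^{-\lambda t}\norm{W_0}+\eta\norm{W_t}\Big).
\]
\end{theorem}

For example, suppose that a flow keeps $\norm{W_t}$ and $\Lambda(\vartheta_t)$ bounded and keeps its training error far below $\lambda$. Then it loses its gain on the time scale $1/\lambda$, even if it starts from a perfect predictor.

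\subsection{Erasure of Features in Fully Trained Networks}

Theorem~\ref{t2} leaves open whether the training error ever falls below $\lambda$. The first step is to show that the clouds can be memorized at a cost that depends neither on the dimension nor on the precision.

\begin{lemma}[Memorization at Bounded Cost]\label{l2}
Under Assumptions~\ref{a1}--\ref{a4}, there is a constant $C_0=C_0(\alpha,\Delta,D,K)$ such that
\[
\varepsilon_p:=\E\min_{\norm\theta^2\le C_0}L_\infty(\theta)\longrightarrow0\qquad\text{as }p\to\infty .
\]
\end{lemma}

Call a pair $(\lambda,\ell)$ \emph{admissible} if $0<\lambda\le1$, $\ell\in\{1,2,\dots,\infty\}$ and $\ell\ge36\log(1/\lambda)$. A \emph{chain} is a finite sequence of admissible pairs such that
\[
\lambda_{j+1}\le\lambda_j/2\qquad\text{and}\qquad\ell_{j+1}\ge2\ell_j .
\]
One example is $\lambda_j=2^{-j}$ with $\ell_j=\infty$. Another is $\lambda_j=2^{-j}$ with $\ell_j=36\cdot2^j$, which adds more and more copies while keeping the penalty fixed relative to the summed loss. Our main result is the following.

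\begin{theorem}[Erasure of Features]\label{t3}
Under Assumptions~\ref{a1}--\ref{a4}, there is a constant $C=C(\alpha,\Delta,D,K)$ with the following properties. Let $\widehat\theta(\lambda,\ell)$ be any global minimizer of \eqref{form}, and let $\widehat W(\lambda,\ell)$ be its first layer.
\begin{itemize}
\item[\bf(a)] For each $(\lambda,\ell)$, with probability tending to one, $\norm{\widehat\theta}^2\le C$ and $L_\ell(\widehat\theta)\le C\lambda$.
\item[\bf(b)] For every chain $(\lambda_j,\ell_j)_{j=1}^J$,
\begin{align}
\limsup_{p\to\infty}\ \sup_{\norm v=1}\ \sum_{j=1}^J\E\min\big\{\norm{\widehat W(\lambda_j,\ell_j)v}^2,1\big\}&\le C\log(2J),\label{feat}\\
\limsup_{p\to\infty}\ \sum_{j=1}^J\E\,G\big(\widehat\theta(\lambda_j,\ell_j)\big)^2&\le C\log(2J).\label{gain}
\end{align}
\item[\bf(c)] Along every sequence of dimensions tending to infinity,
\[
\lim_{\lambda\to0}\ \sup_{\ell\ge36\log(1/\lambda)}\ \liminf_{p\to\infty}\ \E\,G\big(\widehat\theta(\lambda,\ell)\big)=0 .
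\]
\end{itemize}
\end{theorem}

Taking $v=\xi$ in \eqref{feat} shows that, at all but $O(\log J)$ of the $J$ scales, the first layer nearly annihilates the teacher direction. Part (c) includes the order of limits used in \cite{DL}, first $p\to\infty$ and then $\ell\to\infty$, followed here by $\lambda\to0$. If the expected generalization error converges along some sequence of dimensions, then the limiting learning curve ends at or above the error of the best constant.

The failure is not caused by the difference between noisy training inputs and clean test inputs. Theorems~\ref{t2} and~\ref{t3} remain true if the prediction is computed at $a+\Delta z$, or is averaged over $z$. Indeed, Lemma~\ref{l3} below applies for each fixed $z$.

\section{Comparison with the Standard Formulation}\label{s5}

The same networks learn well when the noise is absent or is small compared with the weight decay. The next theorem follows from standard norm-based arguments, and we include it to isolate the role of the noise.

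\begin{theorem}[Learning with Little or No Noise]\label{t4}
Suppose that Assumptions~\ref{a1}--\ref{a4} hold with $\alpha\ge1$, that $\rho(y,t)=(y-t)^2/2$, and that $\widehat\varphi$ is the identity. Let $y=f_{\theta_\star}(a)$ for a network of the same architecture with $\norm{\theta_\star}^2\le R_\star$. There is a constant $C'=C'(R_\star,D)$ such that, for every $\lambda\in(0,1]$, every $\Delta\in[0,\sqrt\lambda]$ and every $\ell$,
\[
\Etest\big(\widehat\theta(\lambda,\ell)\big)\le C'\big(\lambda+\alpha^{-1/3}\big)
\]
with probability tending to one.
\end{theorem}

Consider the regression model of \cite{DL}, $y=\max\{a^\top\xi,0\}$ with $\norm\xi=1$. Here $R_\star=D$ and $\Var(y)=\frac12-\frac1{2\pi}>0.34$. Choose $\alpha$ large and $\Delta_0\in(0,1]$ small, so that $C'(\Delta_0^2+\alpha^{-1/3})\le0.01$. For large $p$, the theorems give the following picture.
\begin{itemize}
\item Without noise, the generalization error is at most $0.01$ with high probability, for every fixed $\lambda\le\Delta_0^2$.
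\item With $\Delta=\Delta_0$ and $\ell=\infty$, the same is true at $\lambda=\Delta_0^2$.
\item With $\Delta=\Delta_0$ and $\ell=\infty$, the expected generalization error is at least $0.33$ for all but $O(\log J)$ of the values $\lambda=2^{-1},\dots,2^{-J}$.
\end{itemize}
Thus the network learns the teacher at moderate weight decay. It loses the teacher as the weight decay is lowered, and it does so only because of the noise.

\section{Technical Details: Analysis of the Noisy Formulation}\label{s6}

Let $A\in\R^{n\times p}$ be the matrix with rows $a_i^\top$. We use two elementary facts about the network \eqref{relu}:
\begin{equation}\label{growth}
\Lambda(\vartheta)\le\norm\theta^{D-1},\qquad \abs{f_\theta(x)}\le C(r,D)\,(1+\norm{Wx})\quad\text{if }\norm\theta^2\le r .
\end{equation}
The second bound shows that, for $x\sim\mathcal N(0,(1+\Delta^2)I)$, the moments of $f_\theta(x)$ are bounded on $\{\norm\theta^2\le r\}$ uniformly in $p$ and in the widths.

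\subsection{Proofs of Lemma~\ref{l1} and Theorem~\ref{t1}}

Fix a unit vector $v$ and $c>0$, and put $Q_c=I-(1-c)vv^\top$. The map $Q_c$ changes the law of the $v$-coordinate of $a+\Delta z$ from $\mathcal N(v^\top a,\Delta^2)$ to $\mathcal N(c\,v^\top a,c^2\Delta^2)$. It leaves the other, independent, coordinates unchanged. Write $\tau=v^\top a/\Delta$ and $\zeta=v^\top z$. The density of the new law with respect to the old one, at the point $a+\Delta z$, is
\begin{equation}\label{ratio}
R_c=\frac1c\exp\Big(\frac{\zeta^2}2-\frac{(\zeta+(1-c)\tau)^2}{2c^2}\Big).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{l1}]
We may assume $u\ne0$. For $c<1$, the exponent in \eqref{ratio} is largest at $\zeta=-\tau/(1+c)$, which gives
\[
\log R_c\le\log\frac1c+\frac{(1-c)\tau^2}{2(1+c)} .
\]
Take $v=u/\norm u$, $s=1/(5H)$ and $c=1-s\norm u^2$, so that $Q_c=Q$. Then $\log(1/c)\le2s$ and $(1-c)\tau^2\le sT^2/\Delta^2$. Hence $\log R_c\le2sH=2/5<\log(3/2)$, which is (a). Part (b) follows from $\norm{WQ}_F^2=\norm W_F^2-(2s-s^2\norm u^2)\norm{Wu}^2$.
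\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Let $\rho_i=\rho(y_i,f_\theta(a_i+\Delta z))$ and $\tau_i=v^\top a_i/\Delta$. The network with parameters $(WQ_c,\vartheta)$ is $x\mapsto f_\theta(Q_cx)$. Therefore $e_i(WQ_c,\vartheta)=\E_z[\rho_iR_c]$, with $\tau=\tau_i$ in \eqref{ratio}. By polynomial growth, we may differentiate in $c$ under the expectation. Since
\[
-\partial_cR_c\big|_{c=1}=1-\zeta^2-\tau\zeta=1+\frac{\tau^2}4-\Big(\zeta+\frac\tau2\Big)^2,
\]
we obtain
\begin{equation}\label{deriv}
-\frac{d}{dc}L_\infty(WQ_c,\vartheta)\Big|_{c=1}=v^\top S(\theta)v-\frac1n\sum_{i=1}^n\E_z\Big[\rho_i\Big(\zeta+\frac{\tau_i}2\Big)^2\Big].
\end{equation}
The derivative of $\frac\lambda2\norm{WQ_c}_F^2$ at $c=1$ is $\lambda\norm{Wv}^2$. At a stationary point the total derivative vanishes, so $\lambda\norm{Wv}^2$ equals the right side of \eqref{deriv}. This holds for every unit vector $v$, and both sides of \eqref{ident} are symmetric matrices. This proves \eqref{ident}, and the inequality follows from $\rho_i\ge0$.

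Along a gradient flow, the left side of \eqref{deriv} equals $-\langle W_tv,\nabla_WL_\infty(\theta_t)v\rangle$ for almost every $t$. Hence
\[
\frac d{dt}\norm{W_tv}^2\le2v^\top S(\theta_t)v-2\lambda\norm{W_tv}^2 .
\]
Multiplying by $e^{2\lambda t}$ and integrating proves (b).
\end{proof}

\subsection{From the First Layer to the Generalization Error}

We need two lemmas. The first shows that, whatever the target is, a network can predict it only by giving weight to certain deterministic directions.

\begin{lemma}[Relevant Directions]\label{l3}
Under Assumption~\ref{a2}, there are an orthonormal basis $v_1,\dots,v_p$ and numbers $\mu_r\ge0$ with $\sum_r\mu_r\le\Var(y)$, all depending only on the law of $(y,a)$, with the following property. For every matrix $W$ and every $\Lambda$-Lipschitz function $g$,
\[
\Cov\big(y,g(Wa)\big)^2\le\Lambda^2\sum_{r=1}^p\mu_r\norm{Wv_r}^2 .
\]
Consequently, $G(\theta)^2\le4\Lambda(\vartheta)^2\sum_r\mu_r\norm{Wv_r}^2$.
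\end{lemma}

\begin{proof}
Write $\E[y\mid a]-\E y=\sum_{q\ge1}m_q(a)$, where $m_q$ is the Hermite component of degree $q$. Gaussian integration by parts gives $\E\langle\nabla m_q,\nabla h\rangle=q\,\E[m_qh]$ for every polynomial or Lipschitz function $h$. Hence the series $\psi=\sum_q\nabla m_q/q$ converges in $L^2$, with
\[
\E\norm\psi^2=\sum_q\frac{\E m_q^2}q\le\Var(y),\qquad\Cov(y,h(a))=\E\langle\psi,\nabla h\rangle .
\]
Take $h(a)=g(Wa)$. Wherever $h$ is differentiable, its derivative in the direction $\psi$ is at most $\Lambda\norm{W\psi}$ in absolute value. Thus $\Cov(y,h)^2\le\Lambda^2\E\norm{W\psi}^2$. Diagonalizing $\E\psi\psi^\top=\sum_r\mu_rv_rv_r^\top$ proves the first claim. For the second, take $g=\widehat\varphi\circ g_\vartheta$ and use $\E(y-h)^2\ge\Var(y-h)\ge\Var(y)-2\Cov(y,h)$.
\end{proof}

For a deterministic unit vector $v$, the largest of the numbers $\abs{a_i^\top v}$ grows like $\sqrt{2\log n}$. Using $v$ directly in Lemma~\ref{l1} would therefore lose a factor $\log n$. The second lemma removes this loss by tilting $v$ slightly. Its proof is in the appendix.

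\begin{lemma}[Bounded Projections]\label{l4}
Suppose that Assumption~\ref{a2} holds. Fix a unit vector $v$ and $\eta\in(0,1]$. Let $u$ be the Euclidean projection of $v$ onto $\{u:\norm{Au}_\infty\le T_\eta\}$. Then $\norm u\le1$, $\norm{v-u}\le1$, and
\[
\mathbb P\big(\norm{v-u}>\eta\big)\le2e^{-\eta^2p/1000}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t2}]
Apply Lemma~\ref{l4} to each vector $v_r$ of Lemma~\ref{l3}. With the stated probability, the projections $u_r$ satisfy $\norm{v_r-u_r}\le\eta$ for all $r$. On this event, every $\theta$ satisfies
\[
\norm{Wv_r}\le\norm{Wu_r}+\eta\norm W,\qquad u_r^\top S(\theta)u_r\le H_\eta L_\infty(\theta).
\]
By Theorem~\ref{t1}, $\norm{Wu_r}^2\le H_\eta L_\infty(\theta)/\lambda$ at a stationary point, and $\norm{W_tu_r}^2\le e^{-2\lambda t}\norm{W_0}^2+H_\eta\kappa_t$ along a gradient flow. Lemma~\ref{l3} now gives both bounds.
\end{proof}

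\subsection{Halving the Number of Noise Injections}

We turn to Theorem~\ref{t3}. With $C_0$ from Lemma~\ref{l2}, let $\Theta=\{\theta:\norm\theta^2\le C_0+1\}$ and define the normalized optimal cost
\[
U(\lambda,\ell)=\E\min_{\theta\in\Theta}\Big[\frac{L_\ell(\theta)}\lambda+\frac{\norm\theta^2}2\Big].
\]
We show that $U$ is bounded and monotone, and that its increments control the first layer.

\subsubsection{Boundedness and Monotonicity}
Let $\theta_0$ attain the minimum in Lemma~\ref{l2}. It does not depend on the $z_{ij}$, so $\E L_\ell(\theta_0)=\varepsilon_p$ for every $\ell$. Therefore
\begin{equation}\label{bounded}
0\le U(\lambda,\ell)\le\frac{C_0}2+\frac{\varepsilon_p}\lambda .
\end{equation}
By Markov's inequality, $L_\ell(\theta_0)\le\lambda/2$ with probability at least $1-2\varepsilon_p/\lambda$. On this event, comparison with $\theta_0$ gives
\begin{equation}\label{inball}
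L_\ell(\widehat\theta)+\frac\lambda2\norm{\widehat\theta}^2\le\frac\lambda2(C_0+1).
\end{equation}
This proves part (a) of the theorem and shows that $\mathbb P(\widehat\theta\notin\Theta)\le2\varepsilon_p/\lambda$. Let $\widetilde\theta=(\widetilde W,\widetilde\vartheta)$ be a minimizer of \eqref{form} over $\Theta$ that equals $\widehat\theta$ whenever $\widehat\theta\in\Theta$.

Clearly $U$ is nonincreasing in $\lambda$. It is also nondecreasing in $\ell$. Indeed, for $\ell_1\le\ell_2<\infty$, the function $L_{\ell_2}$ is the average of the training errors built from all subsets of $\ell_1$ indices $j$. Each of these is distributed as $L_{\ell_1}$, and the minimum of an average is at least the average of the minima. For $\ell_2=\infty$, the same argument applies with an expectation over the noise in place of the average.

\subsubsection{The Increment Inequality}
By \eqref{growth} and Assumptions~\ref{a2} and~\ref{a4}, there is a constant $C_1=C_1(\alpha,\Delta,D,K)$ such that
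\begin{equation}\label{fresh}
\sup_{\theta\in\Theta}\ \E_{y,a,z}\,\rho\big(y,f_\theta(a+\Delta z)\big)\le C_1 .
\end{equation}

\begin{lemma}[Thinning]\label{l5}
Let $T$ be deterministic and let $H$ be as in \eqref{HQ}. Let $u$ be a function of $A$ with $\norm u\le1$ and $\norm{Au}_\infty\le T$. Then, for all $\lambda>0$ and $1\le\ell\le\infty$,
\[
\frac{\E\norm{\widetilde W(\lambda,\ell)u}^2}{10H}\le U(\lambda,\ell)-U\big(2\lambda,\lceil\ell/2\rceil\big)+\frac{C_1e^{-\ell/18}}{2\lambda}.
\]
\end{lemma}

\begin{proof}
Let $Q$ be as in \eqref{HQ} and put $\theta'=(\widetilde WQ,\widetilde\vartheta)$. By Lemma~\ref{l1}(b), $\theta'\in\Theta$ and
\begin{equation}\label{save}
\frac{\norm{\theta'}^2}2\le\frac{\norm{\widetilde\theta}^2}2-\frac{\norm{\widetilde Wu}^2}{10H}.
\end{equation}
If $\ell=\infty$, Lemma~\ref{l1}(a) gives $L_\infty(\theta')/(2\lambda)\le L_\infty(\widetilde\theta)/\lambda$. Adding \eqref{save} and taking expectations proves the claim.

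Now let $\ell<\infty$ and $\ell'=\lceil\ell/2\rceil$. We couple the problems with $\ell$ and $\ell'$ copies. Given the data, let $P_i$ and $P_i'$ be the laws of $a_i+\Delta z$ and $Q(a_i+\Delta z)$. By Lemma~\ref{l1}(a),
\[
P_i=\tfrac23P_i'+\tfrac13P_i''
\]
for a probability measure $P_i''$. Draw standard Gaussian vectors $z'_{ij}$ and Bernoulli$(2/3)$ variables $\chi_{ij}$, for $i\le n$ and $j\le\ell$, independently of each other and of the data. If $\chi_{ij}$ is the $m$th success in row $i$, set
\[
x_{ij}=Q(a_i+\Delta z'_{im}).
\]
If $\chi_{ij}=0$, draw $x_{ij}$ independently from $P_i''$. Given the data, the $x_{ij}$ are independent with laws $P_i$. We may therefore use them as the noisy copies that define $L_\ell$ and $\widetilde\theta$.

Let $\mathcal I$ be the set of rows with at least $\ell'$ successes. By Hoeffding's inequality, $\mathbb P(i\notin\mathcal I)\le e^{-\ell/18}$. Define
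\[
F_{\mathcal I}(\theta)=\frac1{2\lambda n\ell'}\sum_{i\in\mathcal I}\sum_{m=1}^{\ell'}\rho\big(y_i,f_\theta(a_i+\Delta z'_{im})\big)+\frac{\norm\theta^2}2 .
\]
Since $f_{\theta'}(x)=f_{\widetilde\theta}(Qx)$, the loss terms in $F_{\mathcal I}(\theta')$ form a subcollection of the loss terms in $L_\ell(\widetilde\theta)$. Using $\rho\ge0$, $2\ell'\ge\ell$ and \eqref{save}, we get
\begin{equation}\label{up}
\E\min_\Theta F_{\mathcal I}\le\E F_{\mathcal I}(\theta')\le U(\lambda,\ell)-\frac{\E\norm{\widetilde Wu}^2}{10H}.
\end{equation}

It remains to restore the missing rows. Choose a minimizer $\theta''$ of $F_{\mathcal I}$ over $\Theta$ as a function of $\mathcal I$ and of the triples $(y_i,a_i,z'_{i\cdot})$ with $i\in\mathcal I$. This is possible because $F_{\mathcal I}$ does not involve $Q$. The set $\mathcal I$ depends only on the $\chi_{ij}$. Hence, given $\mathcal I$, the triples with $i\notin\mathcal I$ keep their original law and are independent of $\theta''$. We evaluate the objective with all $n$ rows at $\theta''$ and bound the missing terms by \eqref{fresh}. This gives
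\[
U(2\lambda,\ell')\le\E\min_\Theta F_{\mathcal I}+\frac{C_1e^{-\ell/18}}{2\lambda}.
\]
Together with \eqref{up}, this proves the lemma.
\end{proof}

\subsubsection{Proof of Theorem~\ref{t3}(b) and (c)}
Fix a chain of length $J$, and write $\widetilde W_j=\widetilde W(\lambda_j,\ell_j)$. Fix a unit vector $v$, take $\eta=J^{-1/2}$, and let $u$ be given by Lemma~\ref{l4}. We apply Lemma~\ref{l5} with $T=T_\eta$ to each pair in the chain.

For $j\ge2$ we have $2\lambda_j\le\lambda_{j-1}$ and $\lceil\ell_j/2\rceil\ge\ell_{j-1}$. Monotonicity then gives
\[
U\big(2\lambda_j,\lceil\ell_j/2\rceil\big)\ge U(\lambda_{j-1},\ell_{j-1}).
\]
Since $U\ge0$, the increments add up to at most $U(\lambda_J,\ell_J)$. Admissibility gives $e^{-\ell_j/18}/\lambda_j\le\lambda_j$, and $\sum_j\lambda_j\le2$. By \eqref{bounded},
\[
\sum_{j=1}^J\E\norm{\widetilde W_ju}^2\le10H_\eta\Big(\frac{C_0}2+\frac{\varepsilon_p}{\lambda_J}+C_1\Big).
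\]
Next, $\norm{\widetilde W_jv}^2\le2\norm{\widetilde W_ju}^2+2(C_0+1)\norm{v-u}^2$, and Lemma~\ref{l4} gives $\E\norm{v-u}^2\le1/J+o(1)$ uniformly in $v$. By \eqref{T}, $H_\eta\le C\log(2J)$ for large $p$. Therefore
\begin{equation}\label{sum}
\limsup_{p\to\infty}\ \sup_{\norm v=1}\ \sum_{j=1}^J\E\norm{\widetilde W_jv}^2\le C\log(2J).
\end{equation}
For each $j$, we have $\widetilde\theta=\widehat\theta$ with probability tending to one, so \eqref{feat} follows. By Lemma~\ref{l3}, \eqref{growth} and the bound $G^2\le\Var(y)^2\le K$,
\[
\E\,G\big(\widehat\theta(\lambda_j,\ell_j)\big)^2\le4(C_0+1)^{D-1}\sum_{r=1}^p\mu_r\,\E\norm{\widetilde W_jv_r}^2+\frac{2K\varepsilon_p}{\lambda_j}.
\]
The $v_r$ are deterministic and $\sum_r\mu_r\le\sqrt K$. Summing over $j$ and using \eqref{sum} proves \eqref{gain}.

Suppose that (c) fails along some sequence of dimensions. Then there are $\delta>0$ and admissible pairs with $\lambda\to0$, each of which satisfies $\liminf_p\E G\ge\delta$. Admissibility forces $\ell\to\infty$, so these pairs contain chains of every length $J$. By Jensen's inequality and \eqref{gain}, $J\delta^2\le C\log(2J)$ for all $J$, which is impossible. \hfill$\square$

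\subsection{Proof of Theorem~\ref{t4}}

In this proof, constants depend only on $R_\star$ and $D$. For finite $\ell$, the matrix $Z$ with rows $z_{ij}^\top$ satisfies $\norm Z^2\le5n\ell$ with probability tending to one, because $\alpha\ge1$. On this event, \eqref{growth} gives
\begin{equation}\label{small}
\frac1{n\ell}\sum_{i,j}\big(f_\theta(a_i+\Delta z_{ij})-f_\theta(a_i)\big)^2\le5\Delta^2\norm\theta^{2D}\qquad\text{for all }\theta .
\end{equation}
For $\ell=\infty$, the corresponding bound follows from $\E\norm{Wz}^2=\norm W_F^2$. Since $\Delta^2\le\lambda$, the objective at $\theta_\star$ is at most $C\lambda$. Hence $\norm{\widehat\theta}^2\le C_2$ for a constant $C_2$, and $L_\ell(\widehat\theta)\le C\lambda$. Applying \eqref{small} to $\widehat\theta$ gives $n^{-1}\sum_i(y_i-f_{\widehat\theta}(a_i))^2\le C\lambda$.

We use \cite[Theorem 1]{GRS}: on points $x_1,\dots,x_n$, ReLU networks of depth $D$ without biases, whose layers have Frobenius norms at most $M_1,\dots,M_D$, have empirical Rademacher complexity at most
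\[
\frac1n\big(1+\sqrt{2D\log2}\big)\Big(\prod_lM_l\Big)\Big(\sum_i\norm{x_i}^2\Big)^{1/2}.
\]
Biases are absorbed by adding a constant coordinate to the input and to each hidden layer. Thus $\{f_\theta:\norm\theta^2\le C_2\}$ has expected complexity at most $C\alpha^{-1/2}$.

The function $t\mapsto\min\{t^2,M^2\}$ is bounded and $2M$-Lipschitz. By symmetrization, contraction and McDiarmid's inequality, the following holds with probability tending to one: for all $\norm\theta^2\le C_2$, the expectation of $\min\{(y-f_\theta(a))^2,M^2\}$ exceeds its empirical mean by at most $CM\alpha^{-1/2}$. Removing the truncation costs at most $\E(y-f_\theta(a))^4/M^2\le C/M^2$, by \eqref{growth}. Hence $\Etest(\widehat\theta)\le C(\lambda+M\alpha^{-1/2}+M^{-2})$, and we take $M=\alpha^{1/6}$. \hfill$\square$

\section{Conclusion}\label{s7}

For a trained first layer, Gaussian noise injection ties the size of each learned feature to the ratio of the training error to the weight decay. Deep ReLU networks can memorize the noisy copies at bounded cost. As a result, their global minimizers retain useful features at only a vanishing fraction of the scales of $\lambda$. Noise injection therefore cannot replace weight decay in these networks, and it makes weight decay necessary in problems that would be learned with arbitrarily little of it.

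The results have limits. Theorem~\ref{t3} counts the scales at which learning occurs but does not locate them, and it does not exclude exceptional scales that vary with $p$. It concerns global minimizers and losses that vanish at the label, whereas Theorems~\ref{t1} and~\ref{t2} also cover stationary points, gradient flow and the logistic loss. Finally, the bounds on generalization require a Lipschitz readout. The sign of a very small output could still be informative, and we leave that question open.

\section{Appendix: Additional Technical Details}\label{s8}

\subsection{Proof of Lemma~\ref{l2}: Memorization at Bounded Cost}

The minimum in the lemma is at most $L_\infty(0)\le n^{-1}\sum_i(\abs{y_i}+y_i^2)$, which is bounded in $L^2$. It therefore suffices to prove convergence in probability. Write $x_i=a_i+\Delta z$. By Assumption~\ref{a4}, we need a network, of bounded norm with probability tending to one, for which $n^{-1}\sum_i\E_z(y_i-f_\theta(x_i))^2\to0$ in probability. All limits in this proof are in probability.

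\subsubsection{A Euclidean Norm That Fits the Labels}
Let $r\in\R^n$ be the positive part or the negative part of the label vector. Let $s\ge0$ be the largest root of
\[
s^2=\frac{1+\Delta^2}p\sum_{j=1}^n(2sr_j+r_j^2),
\]
and put $\beta_j=2sr_j+r_j^2\ge0$. Then
\begin{equation}\label{target}
(s+r_i)^2=\beta_i+\frac{1+\Delta^2}p\sum_{j=1}^n\beta_j .
\end{equation}
By Chebyshev's inequality, $n^{-1}\sum_jy_j^2\le\sqrt K+1$ with probability tending to one. On this event, $s$ is bounded by a constant depending only on $\alpha$, $\Delta$ and $K$. The fourth moment bound also shows that $\norm\beta^2/n$ is bounded in probability.

Let $B=p^{-1}\operatorname{diag}(\sqrt\beta)A$. Since $\max_j\abs{\norm{a_j}^2/p-1}\to0$ and $\norm A^2/p$ is bounded in probability,
\begin{equation}\label{B}
\norm B_F^2-\frac1p\sum_j\beta_j\to0,\qquad\norm B^2\le\frac{\norm\beta\,\norm A^2}{p^2}\to0 .
\end{equation}
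In particular, $\norm B_F^2\le s^2+1$ with probability tending to one. Define $N_{ij}=(a_i^\top a_j/p)^2$, so that
\[
q_i^2:=\E_z\norm{Bx_i}^2=(N\beta)_i+\Delta^2\norm B_F^2 .
\]
El Karoui's theorem \cite[Theorem 2.1]{EK}, for the kernel $t\mapsto t^2$, standard Gaussian inputs and $n/p\to\alpha\in(0,\infty)$, states that
\[
\norm{N-I-p^{-1}\mathbf 1\mathbf 1^\top}\to0 .
\]
This bound is in operator norm, so it applies to $\beta$ even though $\beta$ depends on $A$. With \eqref{target} and \eqref{B}, it gives
\[
\frac1n\sum_i(q_i-s-r_i)^2\le\frac1n\sum_i\abs{q_i^2-(s+r_i)^2}\to0 .
\]
By the Gaussian Poincar\'e inequality,
\[
\E_z(\norm{Bx_i}-q_i)^2=2q_i\big(q_i-\E_z\norm{Bx_i}\big)\le2\Var_z\norm{Bx_i}\le2\Delta^2\norm B^2\to0 .
\]
We conclude that
\begin{equation}\label{fit}
\frac1n\sum_{i=1}^n\E_z\big(\norm{Bx_i}-s-r_i\big)^2\to0 .
\end{equation}

\subsubsection{Implementation by a ReLU Network}
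Let $m=\lfloor k/4\rfloor$. Draw $w_1,\dots,w_m$ independently from $\mathcal N(0,B^\top B)$, and set
\[
h(x)=\frac{\sqrt{\pi/2}}m\sum_{l=1}^m\abs{w_l^\top x}.
\]
For each $x$, the variable $h(x)$ has mean $\norm{Bx}$ and variance at most $\norm{Bx}^2/m$. Also, $\E\norm{w_l}^2=\norm B_F^2$. By Markov's inequality, some realization satisfies both
\[
\frac1n\sum_i\E_z\big(h(x_i)-\norm{Bx_i}\big)^2\le\frac3{mn}\sum_iq_i^2,\qquad\frac1m\sum_l\norm{w_l}^2\le3\norm B_F^2 .
\]
The first bound tends to zero because $m\to\infty$. The function $h$ is computed by $2m$ ReLU units with incoming weights $\pm w_l/\sqrt m$ and outgoing weights $\sqrt{\pi/(2m)}$. These weights have total squared norm at most $6\norm B_F^2+\pi$.

Apply this construction to the positive and negative parts of the labels, and call the results $(h_+,s_+)$ and $(h_-,s_-)$. The function
\[
F=(h_+-s_+)-(h_--s_-)
\]
is a two-layer network with at most $k$ hidden units and bounded norm. By \eqref{fit}, $n^{-1}\sum_i\E_z(y_i-F(x_i))^2\to0$. This settles the case $D=2$.

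For $D>2$, let the second hidden layer compute $(\sigma(F),\sigma(-F))$, pass this pair unchanged through the remaining hidden layers, and output the difference. The squared norm is at most twice the previous one plus $2D$. \hfill$\square$

\subsection{Proof of Lemma~\ref{l4}: Bounded Projections}

Write $T=T_\eta$. The set $\{u:\norm{Au}_\infty\le T\}$ is closed and convex and contains the origin, so $\norm u\le1$ and $\norm{v-u}\le1$. Put $s_0=\eta\sqrt p/8$, and for $t\in\R^n$ define
\[
\omega(t)^2=\sum_i\max\{\abs{t_i}-T/2,0\}^2 .
\]
Then, for all $q\in\R^n$,
\begin{equation}\label{split}
q^\top t\le\tfrac T2\norm q_1+\omega(t)\norm q .
\end{equation}
For a standard Gaussian variable $\zeta$,
\[
\E\,e^{\max\{\abs\zeta-T/2,0\}^2/4}\le1+\frac{2}{\sqrt{2\pi}}\int_0^\infty e^{x^2/4-(x+T/2)^2/2}\,dx\le1+\sqrt2\,e^{-T^2/8}.
\]
By \eqref{T}, a standard Gaussian vector $t\in\R^n$ therefore satisfies $\log\E\,e^{\omega(t)^2/4}\le s_0^2/8$. The inequalities of Jensen and Markov give
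\begin{equation}\label{omega}
\E\,\omega(t)\le s_0,\qquad\mathbb P\big(\omega(t)>s_0\big)\le e^{-\eta^2p/512}.
\end{equation}

Let $\mathcal C=\{q:\norm q=1,\ \frac T2\norm q_1\le s_0\}$, and suppose that this set is not empty. By \eqref{split} and \eqref{omega}, $\E\max_{q\in\mathcal C}q^\top t\le2s_0\le\sqrt p/4$. Gordon's inequality \cite{Gordon} states that, for any nonempty closed subset $\mathcal C$ of the unit sphere and $z\sim\mathcal N(0,I_p)$,
\[
\E\min_{q\in\mathcal C}\norm{A^\top q}\ge\E\norm z-\E\max_{q\in\mathcal C}q^\top t .
\]
Here $\E\norm z\ge\sqrt{2p/\pi}$, and the minimum is a $1$-Lipschitz function of $A$. By Gaussian concentration, with probability at least $1-e^{-p/1000}$,
\begin{equation}\label{escape}
\norm{A^\top q}\ge\sqrt p/2\qquad\text{for all }q\in\mathcal C .
\end{equation}
If $\mathcal C$ is empty, \eqref{escape} holds trivially.

The vector $Av$ is standard Gaussian. Hence, with probability at least $1-2e^{-\eta^2p/1000}$, both \eqref{escape} and $\omega(Av)\le s_0$ hold. We work on this event and assume $u\ne v$. The optimality conditions for projection onto a polyhedron give a vector $q\ne0$ with
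\[
v-u=A^\top q,\qquad q^\top Au=T\norm q_1 .
\]
By \eqref{split},
\[
\norm{v-u}^2=q^\top Av-T\norm q_1\le s_0\norm q-\tfrac T2\norm q_1 .
\]
The left side is positive, so $q/\norm q\in\mathcal C$. Then \eqref{escape} gives $\norm q\le2\norm{v-u}/\sqrt p$. Substituting this into the last display yields $\norm{v-u}\le2s_0/\sqrt p\le\eta$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{HK} L. Holmstr\"om and P. Koistinen, ``Using additive noise in back-propagation training,'' \emph{IEEE Trans. Neural Networks}, vol. 3, 1992.

\bibitem{Bishop} C. M. Bishop, ``Training with noise is equivalent to Tikhonov regularization,'' \emph{Neural Computation}, vol. 7, 1995.

\bibitem{DL} O. Dhifallah and Y. M. Lu, ``On the inherent regularization effects of noise injection during training,'' in \emph{ICML}, 2021. arXiv:2102.07379.

\bibitem{Camuto} A. Camuto, M. Willetts, U. \c{S}im\c{s}ekli, S. Roberts, and C. Holmes, ``Explicit regularisation in Gaussian noise injections,'' in \emph{NeurIPS}, 2020.

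\bibitem{Lin} C.-H. Lin, C. Kaushik, E. L. Dyer, and V. Muthukumar, ``The good, the bad and the ugly sides of data augmentation: An implicit spectral regularization perspective,'' \emph{J. Mach. Learn. Res.}, vol. 25, 2024.

\bibitem{HOA} K. H. Huang, P. Orbanz, and M. Austern, ``Gaussian and non-Gaussian universality of data augmentation,'' arXiv:2202.09134.

\bibitem{MHA} M. E. Mallory, K. H. Huang, and M. Austern, ``Universality of high-dimensional logistic regression and a novel CGMT under dependence with applications to data augmentation,'' in \emph{COLT}, 2025. arXiv:2502.15752.

\bibitem{MDH} L. Morisset, A. Durmus, and A. Hardy, ``Characterizing the generalization error of random feature regression with arbitrary data-augmentation,'' arXiv:2605.10290.

\bibitem{SBG} R. Shen, S. Bubeck, and S. Gunasekar, ``Data augmentation as feature manipulation,'' in \emph{ICML}, 2022.

\bibitem{GVM} A. J. George, R. Veiga, and N. Macris, ``Denoising score matching with random features: Insights on diffusion models from precise learning curves,'' arXiv:2502.00336.

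\bibitem{UBBM} R. Urfin, T. Bonnaire, G. Biroli, and M. M\'ezard, ``Double descent and malign overfitting in diffusion models,'' arXiv:2609.26392.

\bibitem{LCPSM} H. Latourelle-Vigeant, S. Chewi, A.-A. Pooladian, J. Sous, and T. Misiakiewicz, ``Generalization, memorization, and overfitting for diffusion models trained in the lazy high-dimensional regime,'' arXiv:2608.23938.

\bibitem{Zeno} C. Zeno, G. Ongie, Y. Blumenfeld, N. Weinberger, and D. Soudry, ``How do minimum-norm shallow denoisers look in function space?'' in \emph{NeurIPS}, 2023.

\bibitem{FACT} E. Boix-Adser\`a, N. Mallinar, J. B. Simon, and M. Belkin, ``FACT: The features at convergence theorem for neural networks,'' preprint, 2025.

\bibitem{Hamilton} R. S. Hamilton, ``A matrix Harnack estimate for the heat equation,'' \emph{Comm. Anal. Geom.}, vol. 1, 1993.

\bibitem{BLN} S. Bubeck, Y. Li, and D. Nagaraj, ``A law of robustness for two-layers neural networks,'' in \emph{COLT}, 2021.

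\bibitem{LV} Y. Lyubarskii and R. Vershynin, ``Uncertainty principles and vector quantization,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.

\bibitem{MMW} W.-K. Mak, D. P. Morton, and R. K. Wood, ``Monte Carlo bounding techniques for determining solution quality in stochastic programs,'' \emph{Oper. Res. Lett.}, vol. 24, 1999.

\bibitem{Gordon} Y. Gordon, ``On Milman's inequality and random subspaces which escape through a mesh in $\R^n$,'' in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math., vol. 1317, 1988.

\bibitem{EK} N. El Karoui, ``The spectrum of kernel random matrices,'' \emph{Ann. Statist.}, vol. 38, 2010.

\bibitem{GRS} N. Golowich, A. Rakhlin, and O. Shamir, ``Size-independent sample complexity of neural networks,'' in \emph{COLT}, 2018.

\end{thebibliography}

\end{document}
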